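\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Depth--Memory Barrier in the Deep-Layer Limit:\\
Dense Layer Connectivity versus Finitely Many Residual Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A densely connected network keeps the output of every layer, whereas a residual network compresses its past into a few streams. We show that this compression limits the order at which a network can converge to its continuous-time limit, even when that limit is an ordinary differential equation. Consider a block of $L$ layers that sample the continuous-time parameters at distinct times. If the block has $m$ streams, we prove that its order is at most $60\sqrt{mL}$, however the streams are mixed. For every fixed $m\ge3$ this is sharp up to a constant, while dense connections attain order proportional to $L^{2/3}$. If sampling times may be repeated freely, the order with a fixed number of streams is still $O(L^{0.619})$, so the separation persists. In the language of numerical analysis, these are tradeoffs between the stages and the registers of explicit Runge--Kutta methods. They show that extrapolation is optimal, up to a constant, among methods with bounded storage and distinct nodes. The proof combines a dimension count for the nonlinear order conditions with an induction on scales.
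\end{abstract}

\section{Introduction}\label{sec:1}

Deep architectures differ in how much of the past each layer can see. A residual network \cite{resnet} carries one running state, or stream. Multistep and momentum networks \cite{lu,sander} carry two. Hyper-connections \cite{hyper} carry a fixed number of streams and mix them linearly between layers. A DenseNet \cite{densenet} lets every layer read every earlier output, at the price of a memory that grows with depth. It is natural to ask what this price buys.

The dynamical system approach gives a setting in which the question is precise. Residual networks discretize ordinary differential equations (ODEs) \cite{e,haber}, and their learning problems converge in the deep-layer limit \cite{thorpe}. Huang, Su, Tai and Wu \cite{source} developed the corresponding theory for densely connected networks. They identified the limit as a nonlinear integral equation and proved convergence of the learning problems. For Sobolev parameters they also obtained a forward convergence rate of order $1/3$. Their analysis does not decide whether dense connections approach a limit better than a few streams can. A fair comparison should use limits that both architectures can represent, namely ODEs. An ODE has no memory, so one might expect no advantage there.

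For an ODE, a dense block with scalar connection weights is an explicit Runge--Kutta method \cite{rknet}. Its layers are the stages, and its streams are the registers of a low-storage implementation. Butcher's barriers \cite{butcher65,butcher75,butcher85} show that order $p$ requires more than $p$ stages once $p\ge5$, but the excess they give grows only logarithmically. Gragg's extrapolation \cite{gragg} attains even order $p$ with $p^2/4+1$ stages and a bounded number of registers. Recent constructions reduce the stage count at particular orders \cite{stepanov} or keep the same leading term \cite{hehuang}. Low-storage methods have been studied extensively at moderate orders \cite{williamson,kennedy,ketcheson,bazavov}. We know of no superlinear lower bound in this literature for methods with three or more registers, and of no proof that bounded storage costs more than a constant factor in stages.

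In this work we prove such bounds. \emph{The mechanism is that a short block of high order needs many layers that are individually accurate, while a block with few streams has to rebuild accurate states again and again.} The contributions are the following.
\begin{itemize}
\item[(i)] We prove that a block of order $p$ with $L$ layers, $m$ streams and distinct sampling times satisfies $mL\ge p^2/3600$. The exponent of $p$ is optimal for every fixed $m\ge 3$. Distinct sampling times are the setting of \cite{source}.
\item[(ii)] With no assumption on the sampling times, we prove $L\ge p^{\rho}/(310\,m^{1/\rho})$, where $\rho=1.618\ldots$ is the golden ratio. We also extend both bounds to networks that carry their streams from one block to the next.
\end{itemize}
To turn these barriers into a separation, we construct dense blocks of order $p$ with $O(p^{3/2})$ layers at equally spaced times. Thus no fixed number of streams can match dense connectivity.

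Several ingredients have earlier sources. The filtration of stage weights used below appears in Khashin \cite{khashin} and Stepanov \cite{stepanov}. Biswas, Ketcheson, Seibold and Shirokoff \cite{biswas} derive barriers for weak stage order from dimensions of invariant subspaces. Cutting a computation into intervals that produce more outputs than the memory can hold is Grigoriev's method for time--space tradeoffs; see \cite{tompa} and \cite[Chapter 10]{savage}. The positivity argument is the classical one for Gaussian quadrature. The dense construction is a form of defect correction \cite{stetter}, with a splitting of polynomials in the manner of Paterson and Stockmeyer \cite{paterson}.

Section~\ref{sec:2} defines the architectures. Section~\ref{sec:3} defines the order of convergence and states the results, which are proved in Section~\ref{sec:4}. Section~\ref{sec:5} gives examples, and Section~\ref{sec:6} lists what remains open. The classical order conditions are recalled in the appendix.

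\section{Dense blocks and multi-stream blocks}\label{sec:2}

We write $\mathcal P_k$ for the real polynomials of degree at most $k$, $\one$ for the vector of ones and $|S|$ for the size of a set $S$. Products and polynomials of vectors in $\R^L$ are taken componentwise. Throughout, $\rho=(1+\sqrt5)/2$, so that
\[
1+1/\rho=\rho,\qquad 1+\rho=\rho^2,\qquad 1+2\rho=\rho^3 .
\]
A \emph{layer map} is a smooth function $F:\R\times\R^n\to\R^n$. Its first argument selects the parameters of the layer.

\begin{definition}\label{def:dense}
A \emph{dense block} of depth $L$ is given by a strictly lower triangular matrix $A=(a_{lk})\in\R^{L\times L}$ and a vector $b\in\R^L$. Its \emph{sampling times} are the entries of $c=A\one$. Put $a_{L+1,k}=b_k$. For an input $d\in\R^n$, an initial time $t_0$ and a step size $h$, the block computes
\begin{equation}\label{eq:block}
y_l=d+h\sum_{k<l}a_{lk}x_k\quad(1\le l\le L+1),\qquad
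x_l=F(t_0+c_lh,y_l)\quad(1\le l\le L).
\end{equation}
Its output is $y_{L+1}$. Its \emph{multiplicity} $\mu$ is the least positive integer such that each nonzero time is sampled by at most $\mu$ layers.
\end{definition}

Thus $\mu=1$ means that no two layers sample the parameters at the same nonzero time.

\begin{definition}\label{def:stream}
A block has \emph{$m$ streams}, where $m\ge1$, if it can be evaluated with states $z_{l,1},\dots,z_{l,m}\in\R^n$ by the recursion
\begin{equation}\label{eq:stream}
z_{1,i}=\kappa_i d,\qquad
y_l=\sum_{i=1}^m\alpha_{li}z_{l,i},\qquad
z_{l+1,i}=\sum_{j=1}^mB_{lij}z_{l,j}+h\beta_{li}x_l .
\end{equation}
The coefficients are arbitrary real numbers that do not depend on $F,d,t_0$ or $h$. The two expressions for $y_l$ in \eqref{eq:block} and \eqref{eq:stream} must agree as linear forms in $d,x_1,\dots,x_L$.
\end{definition}

This covers the following architectures.
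\begin{itemize}
\item Residual networks have one stream.
\item The multistep and momentum networks of \cite{lu,sander} and the methods of Williamson \cite{williamson} have two streams.
\item Static hyper-connections \cite{hyper} with expansion rate $m$, and the $m$-register methods of \cite{kennedy,ketcheson}, have $m$ streams.
\end{itemize}
In \eqref{eq:stream}, the outputs $x_k$ with $k<l$ influence later layers only through $z_{l,1},\dots,z_{l,m}$. Hence, for every $l$,
\begin{equation}\label{eq:rank}
\operatorname{rank}\,(a_{ik})_{i\ge l,\;k<l}\le m .
\end{equation}
This is the only property of the streams needed for the main theorem. No sign condition or bound is imposed on the weights.

\section{Deep-layer limit: order of convergence and main results}\label{sec:3}

\subsection{The continuous-time model}

The continuous-time model of \cite{source} is the integral equation
\[
x(t)=V(t)\phi\Big(U(t)\mathcal A(T(t);d)+\mathbf a(t)+\int_0^t\big[W(t,s)\mathcal A(T(t);x(s))+\mathbf c(t,s)\big]ds\Big)+\mathbf b(t).
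\]
Take $\mathcal A$, $U$ and $W$ to be the identity and $\mathbf a=\mathbf c=0$. Then $y(t)=d+\int_0^tx(s)\,ds$ solves
\begin{equation}\label{eq:ode}
y'=F(t,y)
\end{equation}
with $F(t,y)=V(t)\phi(y)+\mathbf b(t)$. Up to indexing, the network of \cite{source} is then \eqref{eq:block} with $a_{lk}=1/L$ for $k<l$, so that $c_l=(l-1)/L$. We allow all connection weights and ask for the best possible convergence.

\begin{definition}\label{def:order}
A block has \emph{order $p$} if, for every width $n$, layer map $F$, time $t_0$ and input $d$,
\[
y_{L+1}-y(t_0+h)=O(h^{p+1})\qquad(h\to0),
\]
where $y$ solves \eqref{eq:ode} with $y(t_0)=d$.
\end{definition}

If the solution exists on $[0,1]$, a stack of $N$ such blocks with $h=1/N$ converges to it with error $O(N^{-p})$ \cite[Section II.3]{hnw}.

\begin{remark}
It is enough to test the layer maps $F(y)=V\phi(y)$ at all widths, for one smooth nonpolynomial activation such as $\tanh$. Since $c=A\one$, time can be adjoined as a state, so autonomous $F$ suffice. Choose $a\in\R$ with $\phi^{(j)}(a)\ne0$ for $0\le j\le p$. The degree-$p$ Taylor polynomials at $d$ of $y\mapsto\phi(a+u^\top(y-d))$, $u\in\R^n$, span all polynomials of degree at most $p$. Hence $F$ agrees to order $p$ at $d$ with some $V\phi(Uy+\mathbf a)$, and we may take $U$ injective by adding unused neurons. The variable $z=Uy+\mathbf a$ solves $z'=UV\phi(z)$, and \eqref{eq:block} commutes with this substitution.
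\end{remark}

\subsection{Main results}

\begin{theorem}[Depth--memory barrier]\label{thm:main}
Let a block of depth $L$ and multiplicity $\mu$ have $m$ streams and order $p$. Then
\begin{itemize}
\item[(i)] $p\le 60\sqrt{m\,\mu^{1/\rho}L}$. In particular, $p\le60\sqrt{mL}$ if the nonzero sampling times are distinct.
\item[(ii)] $p^{\rho}\le 310\,m^{1/\rho}L$, whatever the value of $\mu$.
\end{itemize}
\end{theorem}

The next theorem gives the two constructions against which the barrier should be measured.

\begin{theorem}[Attainable orders]\label{thm:upper}
\leavevmode
\begin{itemize}
\item[(i)] For every $p\ge1$ there is a block of order $p$ and depth $p(p+1)$ with three streams and $\mu=1$.
\item[(ii)] For every $L\ge5$ there is a dense block of depth $L$ with sampling times $c_l=(l-1)/L$ and order $\lfloor(3L/13)^{1/3}\rfloor^2$.
\end{itemize}
\end{theorem}

For fixed $m\ge3$, the best order at depth $L$ therefore grows as follows.
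\begin{center}
\begin{tabular}{lll}
\hline
Connectivity & Sampling times & Best order\\
\hline
$m$ streams & $\mu=1$ & $\Theta(L^{1/2})$\\
$m$ streams & arbitrary & between $\Omega(L^{1/2})$ and $O(L^{0.619})$\\
dense & equally spaced & $\Omega(L^{2/3})$\\
\hline
\end{tabular}
\end{center}
To match the dense block at the same depth, one needs $\Omega(L^{1/3})$ streams if $\mu=1$, and $\Omega(L^{(2-\rho)/3})$ streams in general.

One might try to escape the barrier by carrying all streams from one block to the next, as multistep methods do. To cover this, call a fixed linear combination of $z_{l,1},\dots,z_{l,m}$ a \emph{readout at position $l$}. It has \emph{order $p$ at time $\tau$} if it equals $y(t_0+\tau h)+O(h^{p+1})$ for all problems in Definition~\ref{def:order}.

\begin{corollary}[Streams carried across blocks]\label{cor:carry}
Consider a network \eqref{eq:block} that begins with any number of densely connected layers, whose outputs initialize $m$ streams. Suppose it continues with $m$ groups of $L$ layers of the form \eqref{eq:stream}, and let $\mu$ be the multiplicity of these $mL$ layers. If the $m+1$ boundaries of the groups have readouts of order $p$ at distinct nonzero times, then
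\[
p\le 61\,m\sqrt{\mu^{1/\rho}L}\qquad\text{and}\qquad p\le36\,m\,L^{1/\rho}.
\]
\end{corollary}

For fixed $m$, the exponents of $L$ are the same as in Theorem~\ref{thm:main}.

\section{Proof details}\label{sec:4}

We first reduce the barrier to an estimate for a quantity attached to sets of layers. We then prove that estimate by induction on scales. The constructions come last.

Fix a block of depth $L$. The appendix associates with $A$ increasing subspaces $\Gamma_k\subset\R^L\times\mathcal P_k$, $k\ge0$. A pair $(u,g)\in\Gamma_k$ records a Taylor coefficient of the layer outputs together with its continuous-time counterpart. We use the following properties.
\begin{itemize}
\item[(G1)] $(g(c),g)\in\Gamma_k$ for every $g\in\mathcal P_k$.
\item[(G2)] If $(u,g)\in\Gamma_k$ and $(\tilde u,\tilde g)\in\Gamma_j$, then $(u\tilde u,g\tilde g)\in\Gamma_{k+j}$.
\item[(G3)] If $(u,g)\in\Gamma_k$, then $(Au,\int_0^tg)\in\Gamma_{k+1}$.
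\item[(G4)] If $d+h\sum_kv_kx_k=y(t_0+\tau h)+O(h^{p+1})$ for all problems, then $v^\top u=\int_0^\tau g$ for all $(u,g)\in\Gamma_{p-1}$.
\end{itemize}

\begin{definition}
The \emph{separating degree} of a set $S$ of layers and the \emph{accuracy} of a layer $l$ are
\begin{align*}
D(S)&=\min\{k:\ \text{some }(u,g)\in\Gamma_k\text{ has }u|_S=0\text{ and }g\ne0\},\\
r_l&=\inf\{k:\ \text{some }(e,0)\in\Gamma_k\text{ has }e_l\ne0\}.
\end{align*}
The value $r_l=\infty$ is allowed.
\end{definition}

If $(u,g)\in\Gamma_k$, then $(u-g(c),0)\in\Gamma_k$ by (G1). Hence
\begin{equation}\label{eq:accurate}
u_l=g(c_l)\qquad\text{whenever }(u,g)\in\Gamma_k\text{ and }k<r_l .
\end{equation}
In classical terms, $r_l-1$ is the order of stage $l$.

\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(i)] $D(S)$ is at most the number of distinct times sampled in $S$. In particular, $D(S)\le|S|$.
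\item[(ii)] $D(S\cup S')\le D(S)+D(S')$.
\item[(iii)] If the block has order $p$, then $p\le2D(\{1,\dots,L\})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), apply (G1) to the monic polynomial whose roots are the times sampled in $S$. For (ii), multiply the pairs that attain $D(S)$ and $D(S')$. For (iii), let $(0,g)\in\Gamma_k$ with $g\ne0$. If $2k\le p-1$, then (G2) and (G4) give $\int_0^1g^2=0$, which is false.
\end{proof}

The next lemma shows that a large separating degree requires many layers or very accurate ones. It holds for every dense block.

\begin{lemma}[Accuracy budget]\label{lem:budget}
For every set $S$ of layers, $D(S)^2\le2\sum_{l\in S}r_l$.
\end{lemma}
\begin{proof}
We may assume that $r_l<\infty$ for all $l\in S$. Define increasing subspaces of $\R^S$ by
\[
X_k=\{u|_S:(u,g)\in\Gamma_k\text{ for some }g\},\qquad E_k=\{u|_S:(u,0)\in\Gamma_k\}.
\]
For $k<D(S)$, the rule $u|_S\mapsto g$ is a well-defined linear map from $X_k$ to $\mathcal P_k$. It is onto by (G1), and its kernel is $E_k$. Therefore $\dim X_k-\dim E_k=k+1$.

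For a subspace $X\subset\R^S$, let $\Lambda(X)$ be the set of indices at which some vector of $X$ has its first nonzero entry. Gaussian elimination shows that $|\Lambda(X)|=\dim X$. Since $\Lambda(E_k)\subset\Lambda(X_k)$, we get
\begin{equation}\label{eq:pivots}
|\Lambda(X_k)\setminus\Lambda(E_k)|=k+1\qquad(0\le k<D(S)).
\end{equation}

Suppose that $l$ first belongs to $\Lambda(X_k)$ at $k=k_0$. Choose $(u,g)\in\Gamma_{k_0}$ such that $u|_S$ has its first nonzero entry at $l$. Choose $(e,0)\in\Gamma_{r_l}$ with $e_l\ne0$. By (G2), $(eu,0)\in\Gamma_{k_0+r_l}$, and the first nonzero entry of $(eu)|_S$ is again at $l$. Hence $l\in\Lambda(E_k)$ for all $k\ge k_0+r_l$.

So $l$ is counted in \eqref{eq:pivots} for at most $r_l$ values of $k$. Summing over $k$ gives $D(S)(D(S)+1)/2\le\sum_{l\in S}r_l$.
\end{proof}

We now bring in the streams. An \emph{interval} is a nonempty set of consecutive layers. It is \emph{$m$-narrow} if \eqref{eq:rank} holds for each of its layers $l$. Subintervals of an $m$-narrow interval are $m$-narrow.

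\begin{lemma}[Eliminating the past]\label{lem:cut}
Let $Q=\{l_0,\dots,l_1\}$ be an interval and let $\tau_0,\dots,\tau_m$ be distinct nonzero numbers. Let $v_0,\dots,v_m\in\R^L$ vanish after index $l_1$, and suppose that their restrictions to the indices $k<l_0$ are linearly dependent. If, for some integer $s\ge1$,
\[
v_j^\top u=\int_0^{\tau_j}g\qquad\text{for all }(u,g)\in\Gamma_{s-1}\text{ and }0\le j\le m,
\]
then $s\le2D(Q)+m$.
\end{lemma}
\begin{proof}
Choose $\lambda_0,\dots,\lambda_m$, not all zero, such that $v=\sum_j\lambda_jv_j$ is supported in $Q$. Then
\[
v^\top u=\int_\R\omega\,g\qquad\text{for }(u,g)\in\Gamma_{s-1},
\]
where $\omega=\sum_j\lambda_j\operatorname{sgn}(\tau_j)\chi_j$ and $\chi_j$ is the indicator function of the segment between $0$ and $\tau_j$. The step function $\omega$ has a jump of size $|\lambda_j|$ at $\tau_j$, so it is nonzero on some open segment.

The points $0,\tau_0,\dots,\tau_m$ divide their convex hull into $m+1$ segments. The function $\omega$ is constant on each of them and vanishes outside. Hence there is a nonzero $f\in\mathcal P_m$ with $f\omega\ge0$ almost everywhere.

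Let $k=D(Q)$, and take $(u,g)\in\Gamma_k$ with $u|_Q=0$ and $g\neq0$. If $2k+m\le s-1$, then $(f(c)u^2,fg^2)\in\Gamma_{s-1}$. This gives the contradiction
\[
0=v^\top\big(f(c)u^2\big)=\int_\R\omega fg^2>0 .\qedhere
\]
\end{proof}

For a real number $w$, call a layer \emph{$w$-accurate} if $r_l\ge w$ and $c_l\ne0$.

\begin{lemma}[Splitting]\label{lem:split}
Let $Q$ be an $m$-narrow interval and let $w\ge4m$. Then $Q$ is a disjoint union of intervals $Q_1,\dots,Q_N$, with $N\ge0$, and a possibly empty remainder, such that
\begin{itemize}
\item[(i)] the $w$-accurate layers sample exactly $m+1$ distinct times in each $Q_i$, and at most $m$ distinct times in the remainder;
\item[(ii)] $D(Q_i)\ge w/4$ for $1\le i\le N$.
\end{itemize}
\end{lemma}
\begin{proof}
Scan $Q$ from left to right. Close the current interval as soon as its $w$-accurate layers have sampled $m+1$ distinct times. This gives (i).

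In $Q_i$, choose $m+1$ layers that are $w$-accurate and have distinct times $\tau_0,\dots,\tau_m$. Let $v_0,\dots,v_m$ be the corresponding rows of $A$. They vanish after $Q_i$ because $A$ is lower triangular. Their restrictions to the indices before $Q_i$ are dependent by \eqref{eq:rank}.

Put $s=\lceil w\rceil-1$, which is less than the accuracy of each chosen layer. By (G3) and \eqref{eq:accurate}, $v_j^\top u=\int_0^{\tau_j}g$ on $\Gamma_{s-1}$. Lemma~\ref{lem:cut} gives $2D(Q_i)\ge w-1-m\ge w/2$.
\end{proof}

Lemmas~\ref{lem:budget} and~\ref{lem:split} feed into each other. A short interval of large separating degree contains accurate layers at many times. These force many subintervals to have large separating degree themselves.

\begin{proposition}[Induction on scales]\label{prop:golden}
Every $m$-narrow interval $Q$ satisfies
\begin{equation}\label{eq:golden}
D(Q)^\rho\le100\,m^{1/\rho}|Q| .
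\end{equation}
\end{proposition}
\begin{proof}
We use strong induction on $\ell=|Q|$. Put $D=D(Q)$ and $w=D^2/(8\ell)$.

If $D<12m$, then $D\le\ell$ gives $D^\rho=D\cdot D^{1/\rho}\le12\,m^{1/\rho}\ell$. This case includes $\ell=1$.

If $D\ge12m$ and $w<4m$, then $D^2<32m\ell$. Hence
\[
D^\rho=\frac{D^2}{D^{2-\rho}}\le\frac{32m\ell}{m^{2-\rho}}=32\,m^{1/\rho}\ell .
\]

Now let $D\ge12m$ and $w\ge4m$. Put $S=\{l\in Q:r_l<w\}$. Lemma~\ref{lem:budget} gives $D(S)^2\le2\ell w=D^2/4$. By Lemma~\ref{lem:basic}, $D(Q\setminus S)\ge D/2$, so $Q\setminus S$ samples at least $D/2$ distinct times.

Split $Q$ as in Lemma~\ref{lem:split}. Counting the time $0$ as well, $Q\setminus S$ samples at most $(N+1)(m+1)\le2m(N+1)$ times. Therefore
\[
N\ge\frac D{4m}-1\ge\frac D{6m}\ge2 .
\]
Each $Q_i$ is thus shorter than $Q$, and the induction hypothesis applies to it. Summing the lengths of the $Q_i$, we obtain
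\[
\ell\ \ge\ \frac D{6m}\cdot\frac{(w/4)^\rho}{100\,m^{1/\rho}}
\ =\ \frac{D^{1+2\rho}}{600\cdot32^\rho\,m^\rho\,\ell^{\rho}} .
\]
Since $(100/32)^\rho>6$, we have $600\cdot32^\rho\le100^{1+\rho}=100^{\rho^2}$. Hence $D^{\rho^3}\le100^{\rho^2}m^\rho\ell^{\rho^2}$. Raising this to the power $1/\rho^2$ gives \eqref{eq:golden}.
\end{proof}

Because $\rho>1$, the estimate \eqref{eq:golden} makes the tail of the accuracies integrable. This yields the sharp exponent when the multiplicity is bounded.

\begin{proposition}[Quadratic bound]\label{prop:quadratic}
Let $Q$ be an $m$-narrow interval in which each nonzero time is sampled at most $\mu$ times, where $\mu\ge1$. Then
\[
D(Q)\le30\sqrt{m\,\mu^{1/\rho}|Q|}.
\]
\end{proposition}
\begin{proof}
Put $\ell=|Q|$. Rank the nonzero times sampled in $Q$ by the largest accuracy of a layer of $Q$ that samples them, breaking ties arbitrarily. Select the $m$ highest ranked times, or all of them if there are fewer than $m$. Let $S'$ consist of the layers of $Q$ that sample either $0$ or a selected time, and put $S=Q\setminus S'$. By Lemma~\ref{lem:basic},
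\begin{equation}\label{eq:exceptional}
D(S')\le\min\{m+1,\ell\}\le\sqrt{2m\ell}.
\end{equation}

Let $H(w)$ be the number of $l\in S$ with $r_l\ge w$. Suppose that $w\ge4m$ and $H(w)>0$. By the choice of $S'$, the $w$-accurate layers of $Q$ sample at least $m+1$ distinct times. Hence $N\ge1$ in Lemma~\ref{lem:split}, and
\[
H(w)\le\mu\big(N(m+1)+m\big)\le3\mu mN .
\]
Proposition~\ref{prop:golden}, applied to each $Q_i$, gives $N\le100\,m^{1/\rho}\ell\,(4/w)^\rho$. Thus, for all $w\ge4m$,
\[
H(w)\le\ell\,(w_0/w)^\rho,\qquad w_0:=4m(300\mu)^{1/\rho}.
\]
In particular, all accuracies in $S$ are finite. Using $H(w)\le\ell$ for $w\le w_0$, we find
\[
\sum_{l\in S}r_l=\int_0^\infty H(w)\,dw\le\ell w_0\Big(1+\frac1{\rho-1}\Big)=\rho^2\ell w_0 .
\]
Since $\rho^2<2.62$ and $300^{1/\rho}<34$, Lemma~\ref{lem:budget} gives $D(S)\le27\sqrt{m\mu^{1/\rho}\ell}$. Adding \eqref{eq:exceptional} completes the proof.
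\end{proof}

\begin{remark}
The multiplicity was needed only for layers of accuracy at least $w_0>100m$. Layers of lower accuracy may repeat their times freely. The quadratic bound therefore also applies to all $m$-stream blocks whose stages at nonzero times have order below $100m$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The interval $Q=\{1,\dots,L\}$ is $m$-narrow, and $p\le2D(Q)$ by Lemma~\ref{lem:basic}. Part (i) follows from Proposition~\ref{prop:quadratic}. Part (ii) follows from Proposition~\ref{prop:golden} and $2^\rho<3.1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:carry}]
Let $Q$ consist of the $mL$ layers in the groups. It is $m$-narrow. Taking $F=0$ shows that each readout has the form $d+h\sum_k(v_j)_kx_k$. The layers before $Q$ enter the readouts only through $m$ streams. Hence the restrictions of $v_0,\dots,v_m$ to those layers are dependent.

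By (G4) and Lemma~\ref{lem:cut}, $p\le2D(Q)+m$. Propositions~\ref{prop:quadratic} and~\ref{prop:golden} bound $D(Q)$ by $30m\sqrt{\mu^{1/\rho}L}$ and by $100^{1/\rho}mL^{1/\rho}$, respectively. Finally, $100^{1/\rho}<17.5$.
\end{proof}

We turn to the constructions. It suffices to treat autonomous $F$. Put $Y(t)=y(t_0+ht)$, so that $Y'=hF(Y)$ and $Y(0)=d$. We identify functions of $(t,h)$ with their Taylor series in $h$. The first construction is classical extrapolation, arranged so that the nonzero times are distinct.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
For $\eta>0$, let $Y_0^\eta=d$ and $Y_{i+1}^\eta=Y_i^\eta+\eta hF(Y_i^\eta)$. By induction on $k$, the coefficient of $(\eta h)^k$ in $Y_i^\eta$ is a polynomial in $i$ of degree at most $k$. Hence the coefficient of $h^k$ equals $R_k(i\eta,\eta)$, where $R_k$ is a polynomial of total degree at most $k$. Dividing the recursion by $\eta$ and letting $\eta\to0$ shows that $R_k(t,0)$ is the coefficient of $h^k$ in $Y(t)$.

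Choose $\eta_0,\dots,\eta_p\in(0,1/p)$ with irrational pairwise ratios. For each $j$, interpolate at $t=0,\eta_j,\dots,p\eta_j$ and evaluate at $t=1$. Then interpolate in $\eta$ and evaluate at $\eta=0$. This gives weights $\lambda_{ij}$ such that
\[
\sum_{i,j=0}^p\lambda_{ij}R(i\eta_j,\eta_j)=R(1,0)
\]
for all polynomials $R$ of total degree at most $p$. Thus $\sum_{i,j}\lambda_{ij}Y_i^{\eta_j}=Y(1)+O(h^{p+1})$.

The $p+1$ runs use $p$ layers each, and their nonzero times $i\eta_j$ are distinct. Three streams suffice: one holds $d$, one holds the current iterate and one accumulates the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Call a series \emph{graded} if its coefficient of $h^k$ is a polynomial in $t$ of degree at most $k$, for every $k$. The series $Y$ is graded, and so is any smooth function of a graded series. Call a polynomial in $t$ \emph{available} if its coefficients are fixed real linear combinations of the vectors $hx_k$ computed so far. Fixed linear operations on available polynomials cost no layers. The times $0,1/L,2/L,\dots$ are used in order, one for each layer.

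The construction proceeds in rounds $\nu=1,2,\dots$. Put $q=(\nu-1)^2$ and $s=\nu^2$. Round $\nu$ starts with a polynomial $P$ such that
\begin{equation}\label{eq:invariant}
P-d\text{ is available},\qquad P(0)=d,\qquad\deg P\le q,\qquad P=Y+O(h^{q+1}).
\end{equation}
It ends with the same properties for $s$ in place of $q$. Initially $P=d$. Within the round, $\equiv$ denotes equality modulo $h^{s+1}$. Both $P$ and the Jacobian $J=F'(P)$ are graded. Since $2q+3-(s+1)=(\nu-2)^2\ge0$, we have
\begin{equation}\label{eq:linearize}
hF(P+e)\equiv hF(P)+hJe\qquad\text{whenever }e=O(h^{q+1}).
\end{equation}

\emph{Step 1: the residual.} Evaluate $hF(P(t))$ at the next $s$ times, and let $G$ be the interpolant of degree at most $s-1$. As $F(P)$ is graded, $G\equiv hF(P)$. The residual $\delta=G-P'$ is available, has degree at most $s-1$ and is $O(h^{q+1})$.

\emph{Step 2: splitting the residual.} Let $\theta=t\,\frac{d}{dt}$ and $\sigma_a=\max\{0,a-\nu+1\}$. For $a\ge0$ define the scalar polynomials
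\[
\gamma_a(t)=\sum_{i=0}^{\nu-1}\frac{t^{i\nu+1}}{\prod_{0\le j<a}(i\nu+1+\sigma_j)} .
\]
They satisfy $\gamma_a(0)=0$ and $(\theta+\sigma_a)\gamma_{a+1}=\gamma_a$. For $a<\nu$ the denominators equal $(i\nu+1)^a$. By the Vandermonde determinant, $\gamma_0,\dots,\gamma_{\nu-1}$ span the monomials $t^{i\nu+1}$, $0\le i<\nu$. Therefore
\[
t\delta=\sum_{a=0}^{\nu-1}\delta_a\gamma_a ,
\]
where the $\delta_a$ are available, have degree at most $\nu-1$ and are $O(h^{q+1})$. Put $\delta_a=0$ for $a\ge\nu$.

\emph{Step 3: a recursion in low degree.} Define series by
\begin{equation}\label{eq:recursion}
e_0=\delta_0,\qquad e_{a+1}=\delta_{a+1}+(\sigma_a-\theta)e_a+t\,hJe_a .
\end{equation}
By induction, $e_a=O(h^{q+1})$, and its coefficient of $h^k$ has degree at most $\nu+k-q-2$ for $k>q$. Since $s-q=2\nu-1$, modulo $h^{s+1}$ we have
\[
\deg e_a\le3\nu-3,\qquad\deg(hJe_a)\le3\nu-4 .
\]
For $a\ge\nu-1$, the series $e_a$ is divisible by $t^{\sigma_a}$. This is clear for $a=\nu-1$. It passes from $a$ to $a+1$ because $\delta_{a+1}=0$ and $\sigma_a-\theta$ annihilates $t^{\sigma_a}$. As $\sigma_{4\nu-3}=3\nu-2$, it follows that $e_{4\nu-3}\equiv0$.

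Suppose that an available polynomial $\tilde e_a\equiv e_a$ is known. Evaluate $hF(P(t)+\tilde e_a(t))-G(t)$ at the next $3\nu-3$ times and interpolate. By \eqref{eq:linearize} and the degree bound, the interpolant is congruent to $hJe_a$. Then \eqref{eq:recursion} gives an available $\tilde e_{a+1}\equiv e_{a+1}$. Starting from $\tilde e_0=\delta_0$, we obtain $\tilde e_0,\dots,\tilde e_{4\nu-4}$ with $12(\nu-1)^2$ layers.

\emph{Step 4: the correction.} Put $E=\sum_{a=0}^{4\nu-4}\tilde e_a\gamma_{a+1}$. Then $E(0)=0$ and $E=O(h^{q+1})$. The product rule and \eqref{eq:recursion} give
\[
(\theta-t\,hJ)(e_a\gamma_{a+1})=e_a\gamma_a-(e_{a+1}-\delta_{a+1})\gamma_{a+1}.
\]
The sum over $a$ telescopes to $(\theta-t\,hJ)E\equiv t\delta$, so $E'\equiv hJE+\delta$. By \eqref{eq:linearize},
\[
(P+E)'\equiv G+hJE\equiv hF(P+E),\qquad(P+E)(0)=d .
\]
These relations determine the coefficients of $h^0,\dots,h^s$ recursively. Hence $P+E\equiv Y$. Replace $P$ by the interpolant of $P+E$ at $0,1/s,\dots,1$. Since $Y$ is graded, this restores \eqref{eq:invariant} with $s$ in place of $q$.

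\emph{Step 5: depth and sampling times.} After $K$ rounds the output $P(1)$ has order $K^2$. The number of layers used is
\begin{equation}\label{eq:count}
\sum_{\nu=1}^K\big(\nu^2+12(\nu-1)^2\big)=\frac{26K^3-33K^2+13K}{6}\le\frac{13}{3}K^3 .
\end{equation}
Take $K=\lfloor(3L/13)^{1/3}\rfloor\ge1$. At each remaining time $t$, add an unused layer with input $P(t)$.

If $F$ is a constant $f$, the first round gives $P=d+thf$, and all later residuals and corrections vanish. The input of layer $l$ is then $d+\frac{l-1}{L}hf$. Hence the row sums of $A$ are $(l-1)/L$, as required.
\end{proof}

\section{Examples}\label{sec:5}

The following exact calculations illustrate the results and their scope.

\emph{One round of the dense block.} Let $F(y)=y$, $d=1$ and $\nu=2$. Then $P=1+ht$ and $\delta=h^2t$. The polynomials $\gamma_0,\dots,\gamma_5$ are
\[
t+t^3,\quad t+\frac{t^3}3,\quad t+\frac{t^3}9,\quad\frac t2+\frac{t^3}{36},\quad\frac t6+\frac{t^3}{180},\quad\frac t{24}+\frac{t^3}{1080}.
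\]
We have $\delta_0=-h^2t/2$ and $\delta_1=3h^2t/2$. Modulo $h^5$, the recursion \eqref{eq:recursion} gives
\begin{gather*}
e_0=-\tfrac12h^2t,\qquad e_1=2h^2t-\tfrac12h^3t^2,\qquad e_2=-2h^2t+3h^3t^2-\tfrac12h^4t^3,\\
e_3=-5h^3t^2+4h^4t^3,\qquad e_4=-9h^4t^3,\qquad e_5=0 .
\end{gather*}
The correction is $\sum_ae_a\gamma_{a+1}=h^2t^2/2+h^3t^3/6+h^4t^4/24$, as it should be.

\emph{Size of the constants.} At order $400$, the count \eqref{eq:count} is $32{,}510$ layers, against $40{,}001$ for Gragg's extrapolation. We have not optimized any constants, and the separation is an asymptotic statement.

\emph{Exact and approximate order.} In the proof of Theorem~\ref{thm:upper}(i), keep a single run and interpolate only in $t$. This block has $p$ layers and two streams. Its Taylor coefficients through order $p$ are correct up to $O(\eta)$, while its weights can grow without bound as $\eta\to0$. Like Butcher's barriers, Theorem~\ref{thm:main} therefore concerns exact order. The example also shows that it cannot be proved by an obstruction that is stable under small perturbations of the order conditions.

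\section{Conclusion}\label{sec:6}

Dense layer connectivity gives a provable advantage in the deep-layer limit, even for dynamics without memory. With distinct sampling times and any fixed number $m\ge3$ of streams, the best order of a block of depth $L$ is $\Theta(\sqrt L)$. Dense connections attain order $\Omega(L^{2/3})$. A polynomial gap remains when times are repeated and when streams are carried across blocks.

Two quantitative questions are left open. For arbitrary repeated times we proved the exponent $\rho$ in the depth bound, although we expect the true exponent to be $2$. We also do not know whether the dependence on $m$ in Theorem~\ref{thm:main}(i) is sharp when $m$ grows with $L$. Finally, the results concern forward propagation with connection weights that do not depend on the input. They do not address training, rounding errors or input-dependent mixing of the streams.

\appendix
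\section{Order conditions}

Let $\bullet$ be the rooted tree with one vertex. Let $[T_1,\dots,T_j]$ be the tree obtained by joining the roots of $T_1,\dots,T_j$ to a new root. Write $|T|$ for the number of vertices. Define vectors $\Phi_T\in\R^L$ and polynomials $g_T$ by
\[
\Phi_\bullet=\one,\qquad g_\bullet=1,\qquad
\Phi_{[T_1,\dots,T_j]}=\prod_{i=1}^jA\Phi_{T_i},\qquad
g_{[T_1,\dots,T_j]}(t)=\prod_{i=1}^j\int_0^tg_{T_i}.
\]
Then $g_T$ is a monomial of degree $|T|-1$, and $\int_0^1g_T$ is the reciprocal of the tree factorial of $T$.

\begin{theorem}[{Butcher; see \cite[Section 315]{butcherbook} or \cite[Section II.2]{hnw}}]\label{thm:butcher}
The block $(A,b)$ has order $p$ if and only if $b^\top\Phi_T=\int_0^1g_T$ for every rooted tree $T$ with $|T|\le p$.
\end{theorem}

The spaces used in Section~\ref{sec:4} are
\[
\Gamma_k=\operatorname{span}\{(\Phi_T,g_T):|T|\le k+1\}.
\]
The trees $[\bullet,\dots,\bullet]$ give (G1). Merging the roots of two trees gives (G2), and adding a new root gives (G3). Property (G4) is used only for $\tau\ne0$. It follows from Theorem~\ref{thm:butcher} applied to the block $(A/\tau,v/\tau)$ with step size $\tau h$.

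\begin{thebibliography}{99}\small

\bibitem{resnet} K. He, X. Zhang, S. Ren, J. Sun: Deep residual learning for image recognition. In: CVPR, 770--778 (2016).

\bibitem{lu} Y. Lu, A. Zhong, Q. Li, B. Dong: Beyond finite layer neural networks: bridging deep architectures and numerical differential equations. In: ICML (2018).

\bibitem{sander} M. E. Sander, P. Ablin, M. Blondel, G. Peyr\'e: Momentum residual neural networks. In: ICML (2021).

\bibitem{hyper} D. Zhu et al.: Hyper-connections. In: ICLR (2025).

\bibitem{densenet} G. Huang, Z. Liu, L. van der Maaten, K. Q. Weinberger: Densely connected convolutional networks. In: CVPR (2017).

\bibitem{e} W. E: A proposal on machine learning via dynamical systems. Commun. Math. Stat. 5, 1--11 (2017).

\bibitem{haber} E. Haber, L. Ruthotto: Stable architectures for deep neural networks. Inverse Problems 34, 014004 (2017).

\bibitem{thorpe} M. Thorpe, Y. van Gennip: Deep limits of residual neural networks. Res. Math. Sci. 10, 6 (2023).

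\bibitem{source} J. Huang, H. Su, X.-C. Tai, C. Wu: Mathematical modeling and convergence analysis of deep neural networks with dense layer connectivities in deep learning. arXiv:2510.02049 (2025).

\bibitem{rknet} M. Zhu, B. Chang, C. Fu: Convolutional neural networks combined with Runge--Kutta methods. arXiv:1802.08831 (2018).

\bibitem{butcher65} J. C. Butcher: On the attainable order of Runge--Kutta methods. Math. Comp. 19, 408--417 (1965).

\bibitem{butcher75} J. C. Butcher: An order bound for Runge--Kutta methods. SIAM J. Numer. Anal. 12, 304--315 (1975).

\bibitem{butcher85} J. C. Butcher: The non-existence of ten stage eighth order explicit Runge--Kutta methods. BIT 25, 521--540 (1985).

\bibitem{gragg} W. B. Gragg: On extrapolation algorithms for ordinary initial value problems. SIAM J. Numer. Anal. 2, 384--403 (1965).

\bibitem{stepanov} M. Stepanov: On Runge--Kutta methods of order 10. arXiv:2504.17329 (2025).

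\bibitem{hehuang} J. He, J. Huang: Low stage and high order explicit Runge--Kutta methods via $Q$- and $D$-conditions: several construction details. arXiv:2605.16995 (2026).

\bibitem{williamson} J. H. Williamson: Low-storage Runge--Kutta schemes. J. Comput. Phys. 35, 48--56 (1980).

\bibitem{kennedy} C. A. Kennedy, M. H. Carpenter, R. M. Lewis: Low-storage, explicit Runge--Kutta schemes for the compressible Navier--Stokes equations. Appl. Numer. Math. 35, 177--219 (2000).

\bibitem{ketcheson} D. I. Ketcheson: Runge--Kutta methods with minimum storage implementations. J. Comput. Phys. 229, 1763--1773 (2010).

\bibitem{bazavov} A. Bazavov: 2N-storage Runge--Kutta methods: order conditions, general properties and some analytic solutions. BIT Numer. Math. 66, 38 (2026).

\bibitem{khashin} S. Khashin: A symbolic-numeric approach for solving the Butcher equations. Can. Appl. Math. Q. 17, 555--569 (2009).

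\bibitem{biswas} A. Biswas, D. Ketcheson, B. Seibold, D. Shirokoff: Algebraic structure of the weak stage order conditions for Runge--Kutta methods. arXiv:2204.03603 (2022).

\bibitem{tompa} M. Tompa: Time-space tradeoffs for computing functions, using connectivity properties of their circuits. J. Comput. System Sci. 20, 118--132 (1980).

\bibitem{savage} J. E. Savage: Models of Computation. Addison-Wesley (1998).

\bibitem{stetter} H. J. Stetter: The defect correction principle and discretization methods. Numer. Math. 29, 425--443 (1978).

\bibitem{paterson} M. S. Paterson, L. J. Stockmeyer: On the number of nonscalar multiplications necessary to evaluate polynomials. SIAM J. Comput. 2, 60--66 (1973).

\bibitem{hnw} E. Hairer, S. P. N{\o}rsett, G. Wanner: Solving Ordinary Differential Equations I, 2nd edn. Springer (1993).

\bibitem{butcherbook} J. C. Butcher: Numerical Methods for Ordinary Differential Equations, 3rd edn. Wiley (2016).

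\end{thebibliography}

\end{document}
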